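# Nested Random Phases for State-Optimal Synaptic Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

A synapse with finitely many states must overwrite old memories to store new ones, and its *forgetting curve* records how much of a memory survives to each age. Existing theory gives necessary conditions on this curve and models for a few particular shapes. It leaves open which curves a single $M$-state synapse can achieve. We show that two quantities decide this: the curve's $L^2$ norm, and the number $K$ of unit-area exponentials needed to cover it. The norm must be bounded, and $\Omega(K)$ states are necessary. Conversely, $O(K^{1+\varepsilon})$ states achieve a constant fraction of any decreasing curve of bounded norm, at all ages at once. For every power law, and every curve that decays at least as fast as $t^{-1/2}$, $O(K)$ states suffice. The constructions nest always-on learning phases of random sign and length, which resemble those in recent work on contrastive learning.

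## 1 Introduction

*Continual learning* requires a system to absorb an endless stream of updates with a fixed amount of storage. A standard model of this problem is the *bounded synapse*, a finite-state machine driven by random potentiating and depressing events (Amit & Fusi, 1994). Hidden states can slow its forgetting considerably. They give a decay of roughly $1/t$ in the cascade model (Fusi et al., 2005) and $1/\sqrt t$ in the model of Benna & Fusi (2016).

Lahiri & Ganguli (2013) began the study of all $M$-state synapses together. They bounded the initial value and the area of the curve, and derived an envelope by optimizing each age separately. As Fusi (2017) points out, no single model is guaranteed to follow this envelope. Yet one synapse, with one readout, must hold memories of every age. This leaves a basic question: *how many states does a synapse need to stay above a given forgetting curve?*

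We find that the answer is governed by three constraints:

1. Energy: the square of the curve has bounded integral, whatever the number of states.
2. Area: the curve has integral $O(M)$.
3. Timescales: the curve is built from $O(M)$ decay rates.

**Contributions:** We merge the last two constraints into one covering number $K$, and prove that every synapse has $K=O(M)$, including synapses with oscillatory or non-diagonalizable dynamics. We then construct synapses showing that this condition and the energy bound are essentially sufficient. Allowing a constant factor in signal, this determines the required number of bits within a factor $1+\varepsilon$ and an additive constant, for every decreasing curve. For power laws it determines the number of states within a constant factor. For example, the curve $1/\sqrt{t\log T}$ on a horizon $T$ takes $\Theta(\sqrt{T/\log T})$ states, where the Benna–Fusi construction gives $T^{O(\log\log T)}$. For arbitrary curves and only $O(K)$ states, our bounds differ by a factor $\sqrt{\log\log K}$ in signal.

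## 2 Background

**Bounded Synapses:** We use the model of Lahiri & Ganguli (2013). A synapse consists of two $M\times M$ stochastic matrices $P_+,P_-$ and a weight vector $w\in\{-1,1\}^M$. Events arrive as a Poisson process of rate one. Each event independently applies $P_+$ with probability $b\in(0,1)$, and $P_-$ otherwise. Write

$$P=bP_++(1-b)P_-,\qquad W=P-I,\qquad \nu=b(1-b).$$

The matrix $P$ is assumed irreducible, with stationary row vector $\pi$. The forgetting curve is

$$c(t)=2\nu\,\pi(P_+-P_-)e^{tW}w. \tag{1}$$

With $N$ independent synapses, a memory of age $t$ has signal-to-noise ratio $\sqrt N\,c(t)$, up to a factor bounded in terms of $b$.

**Randomly Sampled Phases:** Williams et al. (2023) study learning rules that contrast a positive and a negative phase. They draw $B\sim\mathrm{Bernoulli}(b)$, run only the selected phase, and weight it by

$$\xi=\frac Bb-\frac{1-B}{1-b}. \tag{2}$$

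They also show that learning can stay on throughout phases of random length. We apply their weighting to storage. Equation 1 is itself a two-term contrast, and Equation 2 turns it into a correlation along a single trajectory. In our constructions the synapse generates phases of its own, whose random signs become the input to slower phases.

**Example System—The Binary Switch:** Let $b=1/2$, and let a two-state synapse copy the sign of each event with probability $\lambda$. Its curve is

$$\varphi_\lambda(t)=\lambda e^{-\lambda t},$$

which has area one. One would like to build other curves by adding such exponentials. The obstacle is that a synapse has only one bounded weight. Mixing $K$ switches gives the average of their curves, which is $K$ times smaller than the sum.

**Related Work:** The area bound $\int c\le M-1$ is due to Lahiri & Ganguli (2013). The energy bound is the variance argument by which Benna & Fusi (2016) single out $1/\sqrt t$ decay. Their model uses about $\log T$ variables with $O(\sqrt{\log T})$ levels each (see also Fusi, 2017). The cascade model uses about $\log T$ states, with amplitude of order $1/\log T$.

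Several of our ingredients are classical. A counter that resets at a threshold is the synaptic filter of Elliott & Lagogiannis (2012). Counters with slowly released end states go back to Hellman & Cover (1970). Our nesting combines signed-digit arithmetic (Avizienis, 1961) with embedded random walks (Knight, 1962). The readout is an imaginary Riesz product, as in Salem & Zygmund (1947), and the lower bound uses the kernels of the Post–Widder inversion formula.

## 3 Theoretical Results

We first give the conditions that every synapse obeys, and then the constructions that meet them. Throughout, $C$ denotes a universal constant whose value may change between occurrences.

A *target* is a non-increasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)>0$ that vanishes after some finite horizon. The notation $c\ge f$ means $c(t)\ge f(t)$ for every $t\ge0$. Define

$$\|f\|^2=f(0)^2+\int_0^\infty f(t)^2\,dt,$$

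$$K(f)=\min\Big\{n:\ f\le\sum_{i=1}^n\varphi_{\lambda_i}\ \text{ for some }\lambda_1,\dots,\lambda_n>0\Big\}.$$

Rates may be repeated. It follows that $K(f)\ge\int f$, and that $K(af)\le\lceil a\rceil K(f)$ for $a>0$.

### 3.1 Phase Sampling to Bound Forgetting Curves

The weights in Equation 2 give short proofs of the two known constraints (see Appendix §A.1).

**Proposition 3.1.** *Every $M$-state synapse satisfies $|c(0)|\le1$, $\int_0^\infty c^2\le1$ and $\int_0^\infty c\le4M$.*

These constraints are not sufficient. The curve $(1+t)^{-2}$ has bounded energy and area, but we will see that the number of states it needs grows with the horizon. The missing condition comes from the next lemma (see Appendix §A.2 for proof).

**Lemma 3.2.** *If the curve of an $M$-state synapse satisfies $c\ge f$ for a target $f$, then $K(f)\le C\big(M+\int_0^\infty c\big)$.*

Although $c$ has at most $M$ modes, their rates can be complex, and their coefficients can be large and cancel. The covering therefore cannot simply be read off an eigen-expansion. Combining the two results gives our necessary conditions.

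**Theorem 3.3.** *If an $M$-state synapse has $c\ge f$ for a target $f$, then*

$$\|f\|\le\sqrt2\qquad\text{and}\qquad M\ge K(f)/C.$$

### 3.2 Nested Phases of Random Length to Meet the Bounds

We build synapses out of *modules*. A module is a synapse with $b=1/2$, except that its weights may lie anywhere in $[-1,1]$, and it may be reducible provided a stationary law is specified.

The first module handles young memories. It is a stack of counters. Each counter adds up its inputs until it reaches a threshold, passes the sign to the next counter, and starts a new phase.

**Lemma 3.4.** *Let $2\le m_1<\dots<m_k$ be powers of two, and let $a_i\ge0$ with $\sum_i a_i^2\le1$. There is a module with at most $2^km_k$ states such that*

$$c(t)\ge\frac1{24}\sum_{i=1}^k\frac{a_i}{m_i}e^{-5t/m_i^2}\qquad\text{for all }t\ge0.$$

Mixing separate counters would require $\sum_i a_i\le1$. Nesting replaces this by a condition on squares, which matches the energy bound. The gain comes from the random signs of the phases: they make every nonlinear term of the readout contribute exactly zero to the curve.

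The second module handles old memories. It shares one counter among many holding phases, so that their exponentials add.

**Lemma 3.5.** *Let $n\ge2$ and $0<\lambda_1,\dots,\lambda_n\le n^{-2}$. There is a module with at most $4n$ states whose curve is non-negative and satisfies*

$$c(t)\ge\frac38\sum_{i=1}^n\varphi_{\lambda_i}(t)\qquad\text{for all }t\ge n^2.$$

Together, the modules give a converse to Theorem 3.3. Both lemmas and the following theorem are proved in Appendix §B.

**Theorem 3.6.** *Let $f$ be a target with $\|f\|\le1$, and let $K=K(f)$.*

*(a) For every $\varepsilon\in(0,1]$, there is a synapse with at most $CK^{1+\varepsilon}$ states and*

$$c\ge\frac{\nu f}{C\sqrt{\log(2/\varepsilon)}}.$$

*(b) If $\sqrt{1+t}\,f(t)$ is non-increasing, there is a synapse with at most $CK$ states and $c\ge\nu f/C$.*

**Remark:** Taking $\varepsilon=1/\log_2(2K)$ in (a) gives $O(K)$ states for every target, with a loss of $O(\sqrt{\log\log(16K)})$ in signal. None of the constants depends on the horizon.

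## 4 Findings for Power-Law Forgetting

For $\alpha\ge0$ and $T\ge16$, let $f_{\alpha,T}$ be the multiple of $(1+t)^{-\alpha}\mathbf 1_{t\le T}$ that has norm one. By Theorem 3.3, no synapse of any size exceeds this amplitude by more than a factor $\sqrt2$.

**Corollary 4.1.** *Fix $\alpha$, $b$ and a sufficiently small constant $\kappa>0$. As $T\to\infty$, the least number of states of a synapse with $c\ge\kappa f_{\alpha,T}$ is as follows.*

| Exponent | Order of the target | Number of states |
|---|---|---|
| $0\le\alpha<1/2$ | $T^{\alpha-1/2}(1+t)^{-\alpha}$ | $\Theta(\sqrt T)$ |
| $\alpha=1/2$ | $((1+t)\log T)^{-1/2}$ | $\Theta(\sqrt{T/\log T})$ |
| $1/2<\alpha<1$ | $(1+t)^{-\alpha}$ | $\Theta(T^{1-\alpha})$ |
| $\alpha=1$ | $(1+t)^{-1}$ | $\Theta(\log T)$ |
| $\alpha>1$ | $(1+t)^{-\alpha}$ | $\Theta(\log\log T)$ |

The proof is in Appendix §C. The second row is the Benna–Fusi curve. Its storage cost is $\frac12\log_2T-\frac12\log_2\log T+O(1)$ bits, compared with $O(\log T\log\log T)$ for their construction. The fourth row uses the same order of states as the cascade model, and its signal is stronger by a factor of order $\log T$.

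## 5 Discussion

The constructions need no external clock and no modulation of plasticity. The same transition rule is applied at every event, and the synapse's own state ends each phase. Random phase lengths have also been used to relax the requirements of contrastive learning. Here they yield optimal storage.

The results have three limitations. First, we have not determined whether the factor $\sqrt{\log\log K}$ is necessary for general targets with $O(K)$ states. It can matter only for targets outside Theorem 3.6(b). Second, the requirement $c\ge f$ forbids a negative signal after the horizon, and our lower bound uses this. Third, we count joint states, do not optimize constants, and tune the construction to $b$. Models designed for biochemical simplicity or robustness may be preferable by those criteria.

## 6 Conclusion

We have characterized the forgetting curves available to a finite-state synapse through their energy and their exponential covering number. The characterization gives the required storage within a factor $1+\varepsilon$ in bits for all decreasing targets. It gives the number of states within a constant factor for all power laws, and for all targets that decay at least as fast as $t^{-1/2}$.

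## A Necessary Conditions

### A.1 Proof of Proposition 3.1

Let $S_0\sim\pi$, let $S_n$ be the state after $n$ events, and let $\xi_n$ be the weight of event $n$ in Equation 2. The $\xi_n$ are independent of one another and of $S_0$. They have mean zero and variance $1/\nu$, and satisfy $|\nu\xi_n|\le1$. For $0\le r<n$,

$$c_r:=2\nu\,\pi(P_+-P_-)P^rw=2\nu\,\mathbb E[\xi_{n-r}\,w(S_n)].$$

**Energy:** Apply Bessel's inequality to the orthonormal variables $\sqrt\nu\,\xi_1,\dots,\sqrt\nu\,\xi_n$ and let $n\to\infty$. This gives $\sum_rc_r^2\le4\nu\le1$. In particular, $|c(0)|=|c_0|\le1$.

We have $c(t)=\sum_rp_r(t)c_r$, where $p_r(t)=e^{-t}t^r/r!$. Jensen's inequality gives $c(t)^2\le\sum_rp_r(t)c_r^2$. Each $p_r$ integrates to one, so $\int c^2\le1$.

**Area:** Put $\bar w=w-(\pi w)\mathbf 1$ and $V=\int_0^\infty e^{tW}\bar w\,dt$. Then $(I-P)V=\bar w$ and $|\bar w|\le2$. Since $\mathbb E[\xi_1V(S_0)]=0$,

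$$\int_0^\infty c=2\nu\,\mathbb E\big[\xi_1(V(S_1)-V(S_0))\big]\le2\,\mathbb E|V(S_1)-V(S_0)|.$$

Let $H_u=\min\{n\ge0:S_n=u\}$. Optional stopping of the martingale $V(S_n)+\sum_{r<n}\bar w(S_r)$ gives $|V(v)-V(u)|\le2\,\mathbb E_vH_u$. The mean return time to $u$ is $1/\pi_u$, so $\sum_vP(u,v)\,\mathbb E_vH_u\le1/\pi_u$. Averaging over $u\sim\pi$ gives $\int c\le4M$. ∎

### A.2 Proof of Lemma 3.2

The curve $c$ is continuous, non-negative and not identically zero. It decays exponentially, because $\pi(P_+-P_-)\mathbf 1=0$. Its Laplace transform $L(z)=\int_0^\infty e^{-zt}c(t)\,dt$ extends to a rational function that vanishes at infinity and has denominator of degree at most $M$.

We first cover one dyadic interval of ages at a time. We then show that all but $O(M)$ intervals fall into long runs, each of which needs only two distinct rates.

**Step 1: Single intervals.** For $j\in\mathbb Z$, set $r_j=2^{-j}$ and $g_j=-r_jL'(r_j)>0$. The function $-L'$ decreases on the positive axis, so $g_j\le2(L(r_j/2)-L(r_j))$. Telescoping gives

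$$\sum_jg_j\le2\int_0^\infty c. \tag{3}$$

Since $c\ge f(2^j)$ on $[0,2^j]$,

$$g_j=r_j\int_0^\infty te^{-r_jt}c(t)\,dt\ge2^jf(2^j)\int_0^1ue^{-u}\,du\ge\tfrac14\,2^jf(2^j).$$

As $4e^2<30$, it follows that

$$f\le30\,g_j\,\varphi_{r_j}\qquad\text{on }[2^j,2^{j+1}]. \tag{4}$$

**Step 2: Good circles.** Let $\mathcal Z$ be the multiset of finite zeros and poles of $L'$. It has at most $4M$ elements. None is zero, because $L'(0)$ is finite and negative. For $z\in\mathcal Z$, put

$$\delta_j(z)=\min\{|z|/r_j,\ r_j/|z|\}.$$

Call $j$ *good* if $\sum_{z\in\mathcal Z}\delta_j(z)\le1/4$, and *bad* otherwise. Since $\sum_j\delta_j(z)\le4$ for each $z$, at most $64M$ indices are bad.

Let $j$ be good. Then $L$ has no pole with modulus in $(r_j/4,4r_j)$. For $|\zeta|=r_j$ and $z\in\mathcal Z$, the ratio $|\zeta-z|/|r_j-z|$ and its inverse are both at most

$$\frac{1+\delta_j(z)}{1-\delta_j(z)}\le e^{3\delta_j(z)}.$$

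Multiplying over $\mathcal Z$ gives $|L'(\zeta)|\le e^{3/4}|L'(r_j)|\le3g_j/r_j$. Integrating along the circle, we obtain

$$|L(\zeta)-L(r_j)|\le10\,g_j\qquad\text{whenever }|\zeta|=r_j. \tag{5}$$

**Step 3: Runs of good indices.** Suppose $p,p+1,\dots,q$ are all good, with $q\ge p+4$. Write $R=r_p$, $r=r_q$ and $\lambda=R/4$. Then $L$ is analytic on the closed annulus $r\le|z|\le R$, and $r\le\lambda/4$.

Apply Cauchy's formula for $L^{(n)}(\lambda)$ on this annulus, with $n\ge1$. The function $(\zeta-\lambda)^{-n-1}$ integrates to zero over each boundary circle. We may therefore subtract $L(R)$ on the outer circle and $L(r)$ on the inner one. By Equation 5,

$$\frac{\lambda^{n+1}}{n!}|L^{(n)}(\lambda)|\le10\,g_pR\,3^{-(n+1)}+10\,g_qr\,(1-r/\lambda)^{-(n+1)}. \tag{6}$$

The left side equals $\mathbb E\,c(G)$, where $G$ is Gamma distributed with shape $n+1$ and rate $\lambda$.

Given $t\in[16/R,1/r]$, choose $n+1=\lfloor Rt/8\rfloor\ge2$. Then $\mathbb EG\le t/2$, so Markov's inequality gives $\mathbb E\,c(G)\ge\mathbb Ef(G)\ge f(t)/2$. Moreover,

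$$3^{-(n+1)}\le3e^{-Rt/8},\qquad(1-r/\lambda)^{-(n+1)}\le e^{2(n+1)r/\lambda}\le e^{rt}\le e^2e^{-rt}.$$

Substituting into Equation 6 gives

$$f\le480\,g_p\,\varphi_{R/8}+150\,g_q\,\varphi_r\qquad\text{on }[2^{p+4},2^q]. \tag{7}$$

**Step 4: Counting.** Choose $j_-$ so negative that $\varphi_{r_{j_-}}\ge f(0)$ on $[0,2^{j_-}]$. Choose $j_+>j_-$ with $2^{j_+}$ beyond the horizon. The good indices in $[j_-,j_+]$ form at most $64M+1$ maximal runs. In each run, Equation 7 covers all but at most five of the intervals $[2^j,2^{j+1}]$. Use Equation 4 for the remaining intervals and for the bad indices.

This covers $f$ by $O(M)$ multiples of exponentials, and each $g_j$ enters at most three coefficients. Rounding the coefficients up to integers gives $K(f)\le C(M+\sum_jg_j)$. Equation 3 completes the proof. ∎

## B Constructions

**Preliminary on Counters:** For a module, put $V_t=e^{tW}w$. Equation 1 then reads $c(t)=\frac12\pi(P_+-P_-)V_t$, which is linear in $w$. For any odd function $V$ on $\{-m,\dots,m\}$, summation by parts gives

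$$\sum_{|z|<m}(m-|z|)\,\frac{V(z+1)-V(z-1)}2=V(m)+2\sum_{y=1}^{m-1}V(y). \tag{8}$$

The coefficient $m-|z|$ is the expected number of visits to $z$ by a simple random walk started at zero and stopped at $\pm m$. These coefficients sum to $m^2$. Below, $X_t$ denotes a simple random walk with jump rate one.

### B.1 Proof of Lemma 3.4

Set $m_0=1$ and $R_i=m_i/m_{i-1}$. The state is a vector of integer digits $(d_1,\dots,d_k)$ with $|d_i|<R_i$. There are at most $\prod_i2R_i=2^km_k$ states.

Level 1 receives the sign of each event. A level that receives a sign adds it to its digit. If $d_i$ reaches $\pm R_i$, it resets to zero, and level $i$ *emits* that sign to level $i+1$ during the same event. Emissions of level $k$ are discarded. Immediately after level $i$ emits, digits $1,\dots,i$ are all zero.

As stationary law, take the Cesàro limit of the chain started with all digits zero.

**Step 1: Linear readouts.** Let $Z_i=\sum_{h\le i}m_{h-1}d_h$, so that $|Z_i|\le m_i-1$. Each event adds its sign to $Z_i$. An emission of level $i$ then subtracts $\pm m_i$ and leaves $Z_i=0$. Hence $Z_i$ is a simple random walk that resets to zero on reaching $\pm m_i$. Writing $m=m_i$, its unique stationary law is $(m-|z|)/m^2$.

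For the readout $Z_i$, the function $V_t$ depends only on $Z_i$ and is odd. Because of the reset, we set $V_t(\pm m)=V_t(0)=0$. Let $\tau$ be the exit time of $X$ from $(0,m)$, and let $\theta=\pi/m$, where in this step $\pi$ is the usual constant. For $0<y<m$,

$$V_t(y)=\mathbb E_y[X_t;\tau>t]\ge\theta^{-1}\,\mathbb E_y[\sin(\theta X_t);\tau>t]=\theta^{-1}\sin(\theta y)\,e^{-(1-\cos\theta)t}.$$

We have $\sum_{y=1}^{m-1}\sin(\theta y)=\cot(\theta/2)\ge m/2$ and $1-\cos\theta\le5/m^2$. By Equation 8, the curve of the readout $Z_i$ is

$$\frac2{m^2}\sum_{y=1}^{m-1}V_t(y)\ge\frac1\pi e^{-5t/m^2}. \tag{9}$$

**Step 2: Products carry no signal.** Let $A\subseteq\{1,\dots,k\}$ with $|A|\ge2$, and put $\psi=\prod_{i\in A}d_i$. We show that the curve of the readout $\psi$ is zero.

Start with all digits zero, and feed in independent fair signs $x_1,\dots,x_n$. Let $T_i$ be the last step at which level $i$ emits, or $0$ if it never does. Put $T_0=n$. Then $T_k\le\dots\le T_0$, so the intervals $I_i=(T_i,T_{i-1}]$ are disjoint.

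Let $\sigma_i$ reverse all input signs in $I_i$. Digits $1,\dots,i$ are zero at time $T_i$, so during $I_i$ they follow the mirror image of their original trajectory. Level $i$ still does not emit, so higher levels are unaffected. At time $T_{i-1}$, the digits below level $i$ are zero in both trajectories. From then on they evolve identically, and level $i$ receives nothing.

Thus $\sigma_i$ preserves every $T_h$, negates the final value of $d_i$, and preserves the other final digits. In particular, it is an involution of each set of inputs on which $(T_0,\dots,T_k)$ is constant.

Fix a step $\ell\le n$. On each such set, choose $i\in A$ with $\ell\notin I_i$, which is possible because $|A|\ge2$. Then $\sigma_i$ negates $x_\ell\psi(S_n)$. Writing $\delta_0$ for the initial law, we obtain

$$0=\mathbb E[x_\ell\psi(S_n)]=\tfrac12\,\delta_0P^{\ell-1}(P_+-P_-)P^{n-\ell}\psi.$$

Fix $r=n-\ell$ and take the Cesàro limit in $\ell$. This replaces $\delta_0P^{\ell-1}$ by the stationary law. Averaging over a Poisson value of $r$ shows that the curve of $\psi$ vanishes.

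**Step 3: A bounded readout.** Put $\beta_h=\sum_{i\ge h}a_im_h/m_i$, so that

$$\sum_h\beta_h\frac{d_h}{R_h}=\sum_ia_i\frac{Z_i}{m_i}.$$

Since $m_h/m_i\le2^{h-i}$, Young's inequality gives $\|\beta\|_2\le2$. Define

$$w=e^{-2}\,\operatorname{Im}\prod_{h=1}^k\Big(1+\sqrt{-1}\,\beta_h\frac{d_h}{R_h}\Big).$$

The product has modulus at most $\exp(\|\beta\|_2^2/2)\le e^2$, so $|w|\le1$. On expanding, $w$ equals $e^{-2}\sum_ia_iZ_i/m_i$ plus multiples of products of at least three distinct digits. Those products contribute nothing, by Step 2. Equation 9 now proves the lemma, since $\pi e^2<24$. ∎

### B.2 Proof of Lemma 3.5

Let $\Lambda=\sum_i\lambda_i\le1/n$. The module has counting states $z\in\{-n+1,\dots,n-1\}$ of weight zero, and holding states $(i,\pm)$ of weight $\pm1$.

In a counting state, each event adds its sign to $z$. On reaching $\pm n$, the module enters $(i,\pm)$ with probability $\lambda_i/\Lambda$. In state $(i,\pm)$, an event of either sign returns it to $z=0$ with probability $\lambda_i$, and otherwise leaves it in place.

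A counting phase followed by a holding phase takes $\mu=n^2+n/\Lambda\le2n/\Lambda$ events on average. The stationary mass of a counting state $z$ is therefore $(n-|z|)/\mu$.

By symmetry, $V_t$ is odd and $V_t(0)=0$. Hence $V_t(i,\pm)=\pm e^{-\lambda_it}$. Set

$$V_t(\pm n)=\pm H(t),\qquad H(t)=\frac1\Lambda\sum_i\varphi_{\lambda_i}(t).$$

The matrices $P_+$ and $P_-$ agree on holding states, so Equation 8 gives

$$c(t)=\frac1\mu\Big(H(t)+2\sum_{y=1}^{n-1}V_t(y)\Big).$$

Let $\tau$ be the exit time of $X$ from $(0,n)$. Because $H$ is decreasing,

$$V_t(y)=\mathbb E_y[H(t-\tau);\tau\le t,X_\tau=n]\ge H(t)\,\mathbb P_y(\tau\le t,X_\tau=n).$$

In particular, $c\ge0$. The reflection $y\mapsto n-y$ shows that

$$2\sum_{y=1}^{n-1}\mathbb P_y(\tau\le t,X_\tau=n)=\sum_{y=1}^{n-1}\mathbb P_y(\tau\le t).$$

For $t\ge n^2$, each term on the right is at least $3/4$, because $\mathbb E_y\tau=y(n-y)\le n^2/4$. Therefore $c(t)\ge3nH(t)/(4\mu)\ge\frac38\Lambda H(t)$. ∎

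### B.3 Proof of Theorem 3.6

Let $J$ be the least positive integer with $2^J\ge K$, so that $2^J\le2K$. Fix an integer $k\ge1$, to be chosen in Step 4.

**Step 1: Old memories.** Put $n=2^J$. Take a cover of $f$ by $K$ exponentials, and pad it to $n$ terms. Replace every rate above $n^{-2}$ by $n^{-2}$. The function $\lambda\mapsto\lambda e^{-\lambda t}$ decreases for $\lambda\ge1/t$, so the result still covers $f$ on $[n^2,\infty)$. Lemma 3.5 gives a module with at most $4\cdot2^J$ states, whose curve is non-negative and is at least $3f/8$ on $[4^J,\infty)$.

**Step 2: Young memories.** Put $t_0=0$ and, for $1\le j\le J$,

$$t_j=4^j,\qquad s_j=2^jf(t_{j-1}).$$

Then $f\le2^{-j}s_j$ on $[t_{j-1},t_j]$. We have $s_1^2=4f(0)^2$, and monotonicity gives $s_j^2\le\frac{16}3\int_{t_{j-2}}^{t_{j-1}}f^2$ for $j\ge2$. Hence

$$\sum_js_j^2\le6. \tag{10}$$

Nesting all $J$ scales would use too many states. We instead split them into blocks, which grow longer as their thresholds shrink. Set $D_0=0$, $D_1=k$ and $D_{g+1}=\lceil3D_g/2\rceil$ for $g\ge1$. Define

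$$A_g=\{1\le j\le J:\ D_g\le J-j<D_{g+1}\},\qquad \gamma_g=\Big(\sum_{j\in A_g}s_j^2\Big)^{1/2},\qquad\Gamma=\sum_g\gamma_g.$$

Note that $\Gamma\ge s_1>0$. For each block with $\gamma_g>0$, apply Lemma 3.4 with thresholds $2^j$ and coefficients $s_j/\gamma_g$, for $j\in A_g$. The resulting curve is non-negative, and is at least $e^{-5}f/(24\gamma_g)$ on $[t_{j-1},t_j]$ for every $j\in A_g$.

Block 0 uses at most $2^{J+k}$ states. Block $g\ge1$ has at most $\lceil D_g/2\rceil$ scales, and its largest threshold is $2^{J-D_g}$. It therefore uses at most $2^{J-(D_g-1)/2}$ states. These numbers sum to at most $4\cdot2^J$.

Take the disjoint union of all the modules. Give stationary mass $1/2$ to the module of Step 1, and mass $\gamma_g/(2\Gamma)$ to block $g$. The curve of the union is the corresponding weighted average. We obtain a module with at most $5\cdot2^{J+k}$ states and

$$c\ge\frac f{C(1+\Gamma)}. \tag{11}$$

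**Step 3: From a module to a synapse.** Three modifications are needed.

*Binary weights.* Append a sign that is redrawn at every event, with mean equal to the weight of the new state. Use this sign as the weight. This doubles the number of states and preserves the curve. Then delete the states of zero stationary mass. The remaining set is closed under both $P_+$ and $P_-$.

*Irreducibility.* Replace $P_\pm$ by $(1-\eta)P_\pm+\eta\mathbf 1\pi$. The stationary law is unchanged, and the curve becomes $(1-\eta)e^{-\eta t}c((1-\eta)t)$. The target is non-increasing and has a finite horizon, so for small $\eta>0$ Equation 11 loses at most a factor of two.

*General $b$.* Replace $P_+$ and $P_-$ by

$$P_+'=(1-b)P_++bI,\qquad P_-'=bP_-+(1-b)I.$$

With potentiation probability $b$, the new generator is $2\nu W$. Stationarity of the original chain gives $\pi(P_+-I)=-\pi(P_--I)$, so $\pi(P_+'-P_-')=\frac12\pi(P_+-P_-)$. The new curve is thus $2\nu\,c(2\nu t)$. Finally, $f(2\nu t)\ge f(t)$ because $2\nu\le1$.

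We have constructed a synapse with

$$M\le10\cdot2^{J+k},\qquad c\ge\frac{\nu f}{C(1+\Gamma)}. \tag{12}$$

**Step 4: Choosing $k$.** For (a), take $k=\lceil\varepsilon J\rceil$, so that $2^{J+k}\le8K^{1+\varepsilon}$. Since $D_g\ge\varepsilon J(3/2)^{g-1}$ for $g\ge1$, at most $2+\log_{3/2}(1/\varepsilon)$ blocks are non-empty. Equation 10 and the Cauchy–Schwarz inequality give $\Gamma\le C\sqrt{\log(2/\varepsilon)}$.

For (b), take $k=1$. Since $2^{j-1}\le\sqrt{1+t_{j-1}}\le2^j$, the hypothesis gives $s_j\le2s_i$ whenever $i\le j$. Equation 10 then yields $s_j^2\le24/j$.

If $D_{g+1}\le J/2$, every index in $A_g$ exceeds $J/2$, so $\gamma_g^2\le48D_{g+1}/J$. The $D_g$ grow geometrically, so these blocks contribute $O(1)$ to $\Gamma$. At most three other blocks are non-empty, and each contributes at most $\sqrt6$. Hence $\Gamma\le C$.

In both cases, Equation 12 completes the proof. ∎

## C Proof of Corollary 4.1

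Write $f=f_{\alpha,T}$. Implied constants in this section may depend on $\alpha$, $b$ and $\kappa$.

**Step 1: The number of states is $\Theta(K(f))$.** The lower bound follows from Theorem 3.3 and the inequality $K(f)\le\lceil1/\kappa\rceil K(\kappa f)$. For $\alpha\ge1/2$, the upper bound is Theorem 3.6(b).

For $\alpha<1/2$, we have $s_j=O\big((2^j/\sqrt T)^{1-2\alpha}\big)$, and $s_j=0$ once $2^j>2\sqrt T$. Hence $\Gamma\le\sum_js_j=O(1)$, and Equation 12 with $k=1$ gives the upper bound.

**Step 2: The case $\alpha\le1$.** Three copies of $\varphi_1$ cover $f$ on $[0,1]$. On $[2^j,2^{j+1}]$, it is covered by $\lceil e^22^jf(2^j)\rceil$ copies of $\varphi_{2^{-j}}$. Since $\sum_j2^jf(2^j)\le2\int f$,

$$\int f\le K(f)\le C\Big(\int f+\log T\Big).$$

Direct integration shows that $\int f$ has the orders listed in the last column of the first four rows. Each of these is $\Omega(\log T)$.

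**Step 3: The case $\alpha>1$.** On $[0,T]$, we have $f(t)\le(1+t)^{-\alpha}$ and $f(t)=\Omega((1+t)^{-\alpha})$. A bounded number of exponentials covers $[0,2]$. For $u\ge2$, three copies of $\varphi_{u^{-\alpha}}$ cover $[u,u^\alpha]$. Iterating gives $K(f)=O(\log\log T)$.

For the lower bound, take a minimal cover and any $t\in[\log T,T]$. Rates at most $t^{-\alpha-1}$ contribute at most $K(f)t^{-\alpha-1}$ at time $t$. Rates at least $t^{-1/2}$ contribute at most $K(f)t^{-1/2}e^{-\sqrt t}$. Since $K(f)=O(\log t)$ in this range, both contributions are $o(t^{-\alpha})$, uniformly as $T\to\infty$.

For large $T$, the cover must therefore contain a rate in $(t^{-\alpha-1},t^{-1/2})$. These intervals are disjoint along the sequence $u_0=\log T$, $u_{\ell+1}=u_\ell^{2\alpha+2}$. This sequence has $\Omega(\log\log T)$ terms below $T$, so $K(f)=\Omega(\log\log T)$. ∎
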